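# Streaming Submodular Maximization: The Optimal One-Pass Ratio Is 1/2 + (ln k)/(16k) + O(1/k)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How good can a summary of $k$ points be if it is chosen in one pass, with memory that does not grow with the data? For monotone submodular utilities, SIEVE-STREAMING guarantees $1/2-\varepsilon$ of the optimum. The best ratio obtained since is $k/(2k-1)-\varepsilon$, which exceeds $1/2$ by only $O(1/k)$. We show that the optimal ratio is
$$\frac12+\frac{\ln k}{16k}\pm O\Big(\frac1k\Big).$$
A deterministic algorithm attains it with memory depending only on $k$, and no randomized algorithm that stores a vanishing fraction of the stream does better. A gain of this order is also available cheaply. We give an algorithm with expected ratio $1/2+\Omega((\log k)/k)-\varepsilon$ that stores $O(k/\varepsilon)$ elements and has the same update time as SIEVE-STREAMING.

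**Keywords:** Submodular maximization; Data streams; Lower bounds

## 1. INTRODUCTION

Choosing a few representatives of a large data set is often modeled as maximizing a monotone submodular function over sets of size at most $k$. With the whole data set at hand, the greedy algorithm achieves the ratio $1-1/e$ [9]. For data that can be read only once, Badanidiyuru, Mirzasoleiman, Karbasi and Krause [2] introduced SIEVE-STREAMING. Their main theorem gives the ratio $1/2-\varepsilon$ with $O((k\log k)/\varepsilon)$ stored elements and $O((\log k)/\varepsilon)$ update time.

The constant $1/2$ cannot be improved in the limit $k\to\infty$ [4]. This leaves open the best ratio as a function of $k$. The answer is $k/(2k-1)$ for algorithms that evaluate the utility only on feasible sets [6, 10]. For the standard value oracle, which is the model of [2], the advantage over $1/2$ was known only to lie between $\Omega(1/k)$ and $O((\log^2k)/k)$.

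In this paper we determine that advantage, including its leading constant. Our first algorithm, BUFFERED-SIEVE, keeps every guarantee of SIEVE-STREAMING and adds $\Omega((\log k)/k)$ to the expected ratio (Theorem 4.2). Our second algorithm, TREE-SIEVE, uses far more memory, still independent of the stream length, and gains $(\ln k)/(16k)-O(1/k)$ (Theorem 5.3). A matching hard instance shows that this is optimal up to the $O(1/k)$ term (Theorem 6.1).

## 2. BACKGROUND AND RELATED WORK

**One-pass algorithms.** Kazemi et al. [7] reduced the memory of SIEVE-STREAMING to $O(k/\varepsilon)$. Huang, Kakimura, Mauras and Yoshida [6] reached the ratio $k/(2k-1)-\varepsilon$ with memory exponential in $k$. To our knowledge this is the best previous ratio for any memory bound independent of the stream length $n$. Hajiaghayi, Mittal and Monemizadeh [5] recently settled the limiting one-pass constants for matroid and knapsack constraints.

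**Impossibility results.** Norouzi-Fard et al. [10] showed that beating $k/(2k-1)$ takes $\Omega(n/k)$ space when only feasible sets may be queried. Our algorithms must therefore query larger sets; size $O(k)$ suffices. For unrestricted queries, Feldman, Norouzi-Fard, Svensson and Zenklusen [4] proved the barrier $(k+H_k^2)/(2k-H_k)$, where $H_k$ is the harmonic number. Their bound counts bits of memory. Ours, like those of [6], counts stored elements.

**Ideas we build on.** Thresholding and lazy guessing come from [2], and the pruning of low thresholds from [7]. Trying a one-element extension of each partial solution is the device of [1]. Buffers of borderline elements appear in [11], and random selection from a buffer is used for deletion robustness in [8]. That oversized sets can help was discovered in [4], for two-player protocols.

TREE-SIEVE extends the branching on the first optimal element in [6], and it sorts elements by the tree construction of Erdős and Rado [3]. Ramsey-type arguments are also used in [5]. Our hard instance follows [4, 6] in hiding one optimal element in each block of the stream, and linearly decreasing marginals already occur in [6].

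## 3. ONE-PASS SUBMODULAR MAX

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, and let $k\ge2$. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ is also a ratio for $f$. Write $S+e=S\cup\{e\}$ and
$$\Delta(W\mid S)=f(S\cup W)-f(S),$$
omitting braces for singletons. Fix an optimal set $O$ of size at most $k$, with value $\mathrm{OPT}>0$.

**The model.** The $n$ elements of $V$ arrive in an arbitrary order fixed in advance. An algorithm may query $f$ on any subset of its stored elements together with the current arrival. A discarded element never returns, and the output consists of at most $k$ stored elements. *Memory* is the largest number of elements stored, and *update time* is the number of queries per arrival. These are the measures of [2], formalized in [6] as the element-store model.

**The optimal ratio.** Let $\alpha_k$ be the supremum of the expected ratios guaranteed by one-pass algorithms whose memory is bounded by a function of $k$.

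| | ratio | memory | update time |
|---|---|---|---|
| SIEVE-STREAMING [2] | $\frac12-\varepsilon$ | $O(\frac{k\log k}{\varepsilon})$ | $O(\frac{\log k}{\varepsilon})$ |
| Kazemi et al. [7] | $\frac12-\varepsilon$ | $O(\frac k\varepsilon)$ | $O(\frac{\log k}{\varepsilon})$ |
| Huang et al. [6] | $\frac{k}{2k-1}-\varepsilon$ | $O(\frac{k4^k\log(k/\varepsilon)}{\varepsilon})$ | – |
| **BUFFERED-SIEVE** | $\frac12+\Omega(\frac{\log k}{k})-\varepsilon$, expected | $O(\frac k\varepsilon)$ | $O(\frac{\log k}{\varepsilon})$ |
| **TREE-SIEVE** | $\frac12+\frac{\ln k}{16k}-O(\frac1k)$ | $2^{O(k^2\log k)}$ | $2^{O(k^2\log k)}$ |
| **Limit for all algorithms** | $\frac12+\frac{\ln k}{16k}+O(\frac1k)$ | at most $n/k^3$ | any |

Table 1: One-pass guarantees. The rows in bold are proved here.

## 4. THE BUFFERED-SIEVE ALGORITHM

We first explain informally where the gain comes from. We then give an algorithm that is told a suitable threshold, and finally remove that assumption. All proofs are in the Appendix.

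### 4.1 A buffer helps

A sieve with threshold $\theta$ earns at least $\theta$ per accepted element and loses at most $\theta$ per discarded optimal element. The equality of these two amounts produces the ratio $1/2$.

Let $S$ be the current solution. Suppose we discard a borderline element $o$ only if a buffer $Z$ satisfies $\Delta(o\mid S\cup Z)\le\theta/2$. Let $W$ be the part of the optimum still to come. If $o$ is worth $\theta$ on top of $S\cup W$, then $Z$ is worth at least $\theta/2$ on top of $S\cup W$. A random element of $Z$ therefore recovers $\theta/(2|Z|)$ of the loss in expectation, whatever $W$ is.

With $y$ free slots we use a buffer of size $O(y)$. The recovered amounts $\Omega(\theta/y)$ add up to $\Omega(\theta\log k)$.

### 4.2 One good threshold is enough

Set $a=10^{-6}$; we have not optimized the constants. In Algorithm 1, $y$ always denotes the current value of $k-|S|$. Part of the gain appears as unused slots, which are filled at the end from a reserve $R$.

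**Algorithm 1** BUFFERED-SIEVE-KNOW-THRESHOLD
```
Input: θ > 0
 1: S := ∅, Z := ∅, R := ∅
 2: for each arriving element e do
 3:   if |R| < 3k and Δ(e|R) ≥ θ/2 then add e to R
 4:   while |S| < k and Δ(e|S) ≥ (1 + 159a/y)θ do           (trigger)
 5:     if Z = ∅ or a fair coin shows heads then add e to S
 6:     else add a uniformly random element of Z to S
 7:     Z := ∅
 8:   if |S| < k and Δ(e|S) ≥ (1 − a/y)θ and Δ(e|S ∪ Z) ≥ θ/2 then
 9:     add e to Z
10:     if |Z| = 200y then                                  (overflow)
          add a uniformly random element of Z to S, and set Z := ∅
11: if Z ≠ ∅ then add a uniformly random element of Z to S
12: for each e in R do: if |S| < k and Δ(e|S) ≥ θ/8 then add e to S
13: return S
```

**PROPOSITION 4.1.** *If $\mathrm{OPT}\ge(2k-3aH_k)\theta$, then the output of Algorithm 1 has expected value at least $(k-aH_k-9)\theta$.*

### 4.3 Lazy thresholds: The complete algorithm

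We run Algorithm 1 on a geometric grid of thresholds, creating each copy when it is first needed. Next to each copy we run an ordinary sieve $P_\theta$, initially empty. The ordinary sieves tell us which thresholds can be deleted, and they supply the guarantee for small $k$.

**Algorithm 2** BUFFERED-SIEVE
```
1: B := ∅, m := 0
2: for each arriving element e do
3:   m := max(m, f({e})); B := the better of B and {e}
4:   for each θ = (1+ε)^i, i integer, with f(B)/(3k) ≤ θ ≤ 2m do
5:     give e to the copy of Algorithm 1 with threshold θ
6:     if |P_θ| < k then
         B := the better of B and P_θ + e
         if Δ(e|P_θ) ≥ θ then add e to P_θ
7:   delete all data of thresholds θ < f(B)/(3k)
8: finish the remaining copies; return the best of their outputs and B
```

**THEOREM 4.2.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge2$ and $0<\varepsilon\le1/2$.*

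- *BUFFERED-SIEVE returns a feasible set $S$ with*
$$\mathbb E f(S)\ge\Big(\frac12+\frac{c\ln k}{k}-\varepsilon\Big)\mathrm{OPT}.$$
- *In every run, $f(S)\ge\big(\frac{k}{2k-1}-\varepsilon\big)\mathrm{OPT}$.*
- *It uses one pass, memory $O(k/\varepsilon)$, and worst-case update time $O((\log k)/\varepsilon)$.*

In particular, $O(k^2/\log k)$ stored elements suffice for the ratio $1/2+\Omega((\log k)/k)$.

## 5. BEYOND POLYNOMIAL MEMORY

To obtain the best constant, we keep every choice that the analysis might need.

TREE-SIEVE with precision $\delta$ maintains a family of feasible sets called *candidates*, initially $\{\emptyset\}$. Each candidate of size below $k$ owns a tree, initially a bare root. Every other vertex of a tree holds an element and an integer label.

**Algorithm 3** TREE-SIEVE-KNOW-PRECISION
```
Input: δ > 0
1: for each arriving element e do
2:   for each candidate S with |S| < k created before e arrived do
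3:     v := the root of the tree of S
4:     while v has depth less than 4k do
5:       Z := the elements on the path from the root to v
6:       label := floor(Δ(e|S ∪ Z)/δ)
7:       if v has a child with this label then v := that child
8:       else give v a child holding e with this label,
              create the candidate S + e, and exit the while loop
9: return the best candidate
```

An element that is not stored has passed $4k$ elements that resemble it. One of them replaces it well.

**PROPOSITION 5.1.** *Let $S$ be a candidate with $|S|<k$ created before $o$ arrives, and put $m=\Delta(o\mid S)$. Let $W$ be any set, let $A=\Delta(W+o\mid S)$, and let $b$ be an integer with $2\le b\le4k$. Then some element $z$, equal to $o$ or arriving earlier, creates the candidate $S+z$ and satisfies $|\Delta(z\mid S)-m|\le\delta$ and*
$$\Delta(W\mid S+z)\ge A-2m+\eta-2\delta,\qquad\text{where }\ \eta=\frac{2m}{b}-\frac{2A}{b(b+1)}.$$

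Submodularity alone gives $A-2m$, up to rounding. For $b\approx2A/m$ the extra term is about $m^2/(2A)$. Accumulating it over the optimal elements gives the next bound.

**PROPOSITION 5.2.** *There is an absolute constant $C$ such that, with $u=\max\{k,\;k+\frac14\ln k-C\}$, Algorithm 3 returns a set of value at least $\frac{u}{u+k}\mathrm{OPT}-3k\delta$.*

The complete TREE-SIEVE guesses the precision lazily. Let $m$ be the largest singleton value seen so far, including the current arrival. For each power of two $\Lambda\in[m,k^3m]$, it runs Algorithm 3 with $\delta=\Lambda/k^3$. A copy starts when $\Lambda$ enters this interval and is deleted when $\Lambda$ leaves it. The best final output is returned.

**THEOREM 5.3.** *TREE-SIEVE is deterministic, and the following hold.*

- *It returns a feasible set of value at least $\big(\frac12+\frac{\ln k}{16k}-O(\frac1k)\big)\mathrm{OPT}$.*
- *It uses one pass, with memory and update time $2^{O(k^2\log k)}$.*

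## 6. THE LIMIT OF ONE PASS

The next bound allows unlimited computation, queries and auxiliary storage.

**THEOREM 6.1.** *Let $n\ge k\ge2$. Every randomized one-pass algorithm that stores at most $M$ elements has an instance of length $n$ on which its output $S$ satisfies*
$$\mathbb Ef(S)\le\Big(\frac{2k}{4k-\frac12\ln k-4}+\frac{2k^2M}{n}\Big)\mathrm{OPT}.$$

The first term is $\frac12+\frac{\ln k}{16k}+O(\frac1k)$. Letting $n\to\infty$ and using Theorem 5.3 gives our main result.

**COROLLARY 6.2.** $\displaystyle\alpha_k=\frac12+\frac{\ln k}{16k}\pm O\Big(\frac1k\Big)$.

## 7. CONCLUSIONS

We have determined the best one-pass ratio for cardinality-constrained monotone submodular maximization up to $O(1/k)$. It exceeds $1/2$ by $\Theta((\log k)/k)$, and an advantage of this order fits within the resource bounds of SIEVE-STREAMING. For large $k$, queries on infeasible sets therefore give one-pass algorithms strictly more power.

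These results are asymptotic. The constant $c$ in Theorem 4.2 is tiny, and TREE-SIEVE is not practical. We do not know whether the constant $1/16$ can be attained with memory polynomial in $k$.

## 8. REFERENCES

[1] D. Avdiukhin, G. Yaroslavtsev, and S. Zhou. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. arXiv:1910.05646, 2019.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

[3] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

[4] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *J. ACM*, 2023. arXiv:2003.13459.

[5] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

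[6] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

[7] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In *ICML*, 2019.

[8] E. Kazemi, M. Zadimoghaddam, and A. Karbasi. Scalable deletion-robust submodular maximization: Data summarization with privacy and fairness constraints. In *ICML*, 2018.

[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[10] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018.

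[11] T. Zhou and J. Bilmes. Stream Clipper: Scalable submodular maximization on stream. arXiv:1606.00389, 2016.

## APPENDIX

### Proof of Proposition 4.1

Scale $f$ so that $\theta=1$. Put $H=H_k$ and $T=\sum_{y=1}^k(1-a/y)=k-aH$. The hypothesis becomes $\mathrm{OPT}-k\ge T-2aH$.

*Rounds.* For $y\ge1$, round $y$ is the part of the pass during which $|S|=k-y$. Rounds occur in decreasing order of $y$. Each ends with a trigger, with an overflow, or at line 11. An element is *settled* in the round in which it reaches line 8. We use the following notation for round $y$.

- $S_y$ is the solution during the round, and $Z_y$ is the buffer at its end.
- $n_y$ is the number of elements of $O$ settled in the round.
- $W_y$ is the set of elements of $O$ still unsettled at its end.
- $Q_y=\Delta(Z_y\mid S_y\cup W_y)$.

If the round ends by adding some $z\in Z_y$, let $X_y=\Delta(z\mid S_y\cup W_y)$. If it ends by adding the trigger, let $Y_y=160a/y$. In all other cases, including rounds that never occur, these variables are zero. Both lie in $[0,2]$, because buffered elements are not triggers. The element added in round $y$ has marginal value at least $1-a/y+Y_y$.

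*The random choices.* Let $\bar X_y,\bar Y_y$ be the expectations of $X_y,Y_y$ given the history just before the random choice that ends round $y$. This history determines $S_y,Z_y,W_y$. Each buffered element is chosen with probability at least $1/(400y)$, so submodularity gives $\bar X_y\ge Q_y/(400y)$. In a trigger round, $\bar Y_y\ge80a/y$.

For $t\in[0,2]$ we have $e^{-t/2}\le1-t/4$. Hence $\exp(\bar X_y/4-X_y/2)$ has conditional expectation at most $1$, and the product over all rounds has expectation at most $1$. By Markov's inequality, the variable
$$N_X=\max\Big\{0,\ \sum_y(\bar X_y/2-X_y)\Big\}$$
satisfies $\Pr[N_X>t]\le e^{-t/2}$ for $t\ge 0$. Thus $\mathbb EN_X\le2$. Define $N_Y$ in the same way and put $N=N_X+N_Y$. Then $\mathbb EN\le4$, and in every run
$$\sum_yX_y\ge\sum_y\frac{Q_y}{800y}-N_X,\qquad\sum_yY_y\ge\sum_{y\text{ trigger}}\frac{40a}{y}-N_Y.\tag{1}$$

It suffices to show that every run outputs value at least $T-2N-1$. Let $F$ be the value of $S$ after line 11. We may assume $F<T$. Then $S$ is not full, so the stream ends in some round $r\ge1$ and all of $O$ is settled. Let $S_{r-1}$ denote the solution after line 11. Summing the marginal values of the added elements gives
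$$f(S_y)\ge T-y\quad(r\le y\le k),\qquad\sum_yY_y\le F-(T-r)<r.\tag{2}$$

*The cost of settled elements.* Among the elements of $O$ settled in round $y$, let $K$ be those with $\Delta(o\mid S_y)\ge1-a/y$. Each $o\in K$ satisfies $\Delta(o\mid S_y)\le1+159a/y$. It also satisfies $\Delta(o\mid S_y\cup Z_y)\le1/2$, whether or not it was buffered. So $p=\Delta(K\mid S_y\cup W_y)$ obeys both
$$p\le(1+159a/y)|K|\qquad\text{and}\qquad p\le Q_y+|K|/2.$$
Average these with weight $1/(1600y)$ on the second. Since $1/3200\ge160a$, we get
$$p\le(1-a/y)|K|+\frac{Q_y}{1600y}.$$
The other settled elements have marginal value below $1-a/y$. With $W_{k+1}=O$, it follows that
$$f(S_{y-1}\cup W_y)\ge f(S_y\cup W_y)+X_y\ge f(S_y\cup W_{y+1})-\Big(1-\frac ay\Big)n_y-\frac{Q_y}{1600y}+X_y.$$
Sum over $r\le y\le k$, and use $W_r=\emptyset$, $\sum_y n_y\le k$ and (1):
$$F\ge T-2aH+\Psi-N_X,\qquad\text{where }\ \Psi=\sum_y\Big(\frac{an_y}{y}+\frac{Q_y}{1600y}\Big)\ge0.\tag{3}$$

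*Overflow rounds.* Every element of $O$ has marginal value at most $2$ with respect to $S_{r-1}$. With (2), this gives
$$\Delta(W_y\mid S_y)\le F+2|W_y|-f(S_y)\le y+2|W_y|.$$
In an overflow round $\Delta(Z_y\mid S_y)\ge100y$, so $Q_y\ge99y-2|W_y|$. As $Q_y\ge0$,
$$\frac{Q_y}{1600y}\ge\frac{aQ_y}{2y^2}\ge\frac{40a}{y}-\frac{a|W_y|}{y^2}.$$
Since $|W_y|=\sum_{i<y}n_i$ and $\sum_{y>i}y^{-2}\le1/i$, we have $\sum_y|W_y|/y^2\le\sum_in_i/i$. Therefore
$$\Psi\ge\sum_{y\text{ overflow}}\frac{40a}{y}.\tag{4}$$

*Many slots remain.* Each round $y>r$ ends with a trigger or an overflow. By (3) and $F<T$, we have $\Psi<2aH+N_X$. Combining this with (1), (2) and (4) gives
$$40a(H-H_r)\le2aH+r+N.$$
Since $40aH_r\le r$, we conclude that $r\ge19aH-N/2$.

*Filling the slots.* If $|R|=3k$, then $f(R)\ge1.5k$. Otherwise every element has marginal value at most $1/2$ with respect to $R$, so $f(R)\ge\mathrm{OPT}-k/2\ge1.4k$.

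If line 12 does not fill $S$, the output has value at least $f(R)-3k/8\ge k\ge T$. If it does, it adds at least $r-1$ elements. By (3), the output then has value at least
$$T-2aH-N+\frac{19aH-N/2-1}{8}\ge T-2N-1.\qquad\square$$

### Proof of Theorem 4.2

While $\theta>2m$, neither Algorithm 1 nor $P_\theta$ would accept any element. Creating them late thus changes nothing. Thresholds $\theta\ge\mathrm{OPT}/(3k)$ are never deleted.

*The guarantee in every run.* Take the largest grid value $\theta\le\mathrm{OPT}/(2k-1)$. It is at least $\mathrm{OPT}/(3k)$. Consider $P_\theta$ just before the last element $o$ of $O$ arrives. If it is full, then $f(B)\ge f(P_\theta)\ge k\theta$. Otherwise every earlier element has marginal value at most $\theta$ with respect to it, so
$$f(P_\theta+o)\ge\mathrm{OPT}-(k-1)\theta\ge k\theta.$$
In both cases the final $B$ satisfies $f(B)\ge\frac{k}{2k-1}\cdot\frac{\mathrm{OPT}}{1+\varepsilon}$.

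*The guarantee in expectation.* If $aH_k<36$, the bound just proved suffices, because $\frac{k}{2k-1}\ge\frac12+\frac1{4k}\ge\frac12+\frac{aH_k}{144k}$. Otherwise apply Proposition 4.1 to the largest grid value $\theta\le\mathrm{OPT}/(2k-3aH_k)$, which is also never deleted. Up to a factor $1+\varepsilon$, the expected ratio is at least
$$\frac{k-aH_k-9}{2k-3aH_k}=\frac12+\frac{aH_k/2-9}{2k-3aH_k}\ge\frac12+\frac{aH_k}{8k}.$$
So $c=a/144$ works.

*Resources.* The thresholds processed on an arrival lie in $[m/(3k),2m]$, so there are $O((\log k)/\varepsilon)$ of them. The while loop of Algorithm 1 runs at most twice per arrival, since a second iteration finds $Z$ empty and adds $e$. Each threshold therefore costs $O(1)$ queries.

Let $v$ be the optimum of the prefix read so far. The first part of the proof, applied to this prefix, gives $f(B)\ge v/3$. All surviving thresholds are thus at least $v/(9k)$. Each of $S,Z,R,P_\theta$ has size $O(k)$, so the $O(1/\varepsilon)$ thresholds up to $2v/k$ store $O(k/\varepsilon)$ elements.

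In each of these four sets, the first $i$ elements have value at least $i\theta/2$. For $\theta>2v/k$, each set therefore has at most $2v/\theta$ elements. This geometric series also sums to $O(k/\varepsilon)$. $\square$

### Proof of Proposition 5.1

If $o$ is stored in the tree of $S$, take $z=o$. Then $\Delta(W\mid S+o)=A-m$, which suffices because $\eta\le m$.

Otherwise $o$ follows a path holding $z_1,\dots,z_{4k}$. Put $Z_i=\{z_1,\dots,z_i\}$. Each $z_i$ followed the same path until it was stored, and it created the candidate $S+z_i$. Equality of labels gives
$$|\Delta(z_i\mid S)-m|\le\delta,\qquad\Delta(z_i\mid S\cup Z_{i-1})\ge\Delta(o\mid S\cup Z_{i-1})-\delta.$$
Let $z\in Z_b$ maximize $\Delta(z\mid S\cup W)$, with maximum $\zeta$. Put $p=\Delta(o\mid S\cup W)\le m$ and $g=m-p+\zeta$. Then
$$\Delta(W\mid S+z)=A-p+\zeta-\Delta(z\mid S)\ge A-2m+g-\delta.$$

It remains to show $g\ge\eta-\delta$. For $1\le i<b$,
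$$\Delta(o\mid S\cup Z_i)\ge\Delta(o\mid S\cup W\cup Z_i)\ge p-i\zeta\ge m-ig.$$
The bound $\Delta(o\mid S\cup Z_i)\ge m-ig$ also holds for $i=0$. Summing along the path,
$$bm-\frac{b(b-1)}2g-b\delta\le\Delta(Z_b\mid S)\le\Delta(W\mid S)+b\zeta=A-p+b\zeta\le A-m+bg.$$
Rearranging gives $g\ge\eta-2\delta/(b+1)$. $\square$

### Proof of Proposition 5.2

For integers $0\le y\le k$ and $j\ge0$, and a real $u\ge0$, let $\mathcal P(y,j,u)$ be the following statement.

> For every candidate $S$ of size $k-y$, and every set $W$ of at most $j$ elements arriving after $S$ is created, the output has value at least $f(S)+\frac{u}{u+j}\Delta(W\mid S)-3y\delta$.

Here $0/0=0$, and $\emptyset$ is created before the stream starts. The statement remains true when $u$ decreases, and it is trivial when $u=0$ or $j=0$.

*Three moves.* Let $y,j\ge1$ and $u>0$. Fix $S$ and $W$ as above with $\Delta(W\mid S)>0$. Scale $f$ and $\delta$ together so that $\Delta(W\mid S)=u+j$. The goal is then the value $f(S)+u-3y\delta$.

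Let $o$ be the first element of $W$, and write $\Delta(o\mid S)=1+x$. Let $z$ be given by Proposition 5.1 for $S$, $o$, $W\setminus\{o\}$ and $b=4y$. The goal is met in each of the following cases.

**Skip.** Suppose $\mathcal P(y,j-1,u_1)$ holds with $u_1>0$, and $x\le(j-1)(u_1-u)/u_1$. Apply it to $S$ and $W\setminus\{o\}$. This suffices because
$$\Delta(W\setminus\{o\}\mid S)\ge u+j-1-x\ge u\,\frac{u_1+j-1}{u_1}.$$

**Add.** Suppose $\mathcal P(y-1,j,u_2)$ holds and $x\ge u-1-u_2$. Apply it to $S+z$ and $W\setminus\{z\}$. With $t=\Delta(z\mid S)\ge u-u_2-\delta$, the gain over $f(S)$ is at least
$$t+\frac{u_2}{u_2+j}(u+j-t)-3(y-1)\delta\ge u-3y\delta.$$

**Exchange.** Suppose $\mathcal P(y-1,j-1,u_3)$ holds with $u_3>0$. Put $\lambda=u-1-u_3$ and $\sigma=j-1-u_3+\frac{u_3}{2y}$, and suppose that
$$E:=x\sigma+\frac{u_3}{2y}\Big(1-\frac{u+j}{4y+1}\Big)-\lambda(j-1)\ge0.$$
Apply the statement to $S+z$ and $W\setminus\{o\}$. In Proposition 5.1 we have $\eta=\frac1{2y}\big(1+x-\frac{u+j}{4y+1}\big)$. The gain over $f(S)$ is at least
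$$1+x+\frac{u_3\,(u+j-2-2x+\eta)}{u_3+j-1}-3y\delta=u+\frac{E}{u_3+j-1}-3y\delta\ge u-3y\delta.$$

*The basic bound.* Take $u=u_1=y$ and $u_2=y-1$. Skip covers $x\le0$ and Add covers $x\ge0$. By induction on $y+j$, the statement $\mathcal P(y,j,y)$ always holds.

*The improved bound.* For $y\ge1$ and $j\ge y-1$, define
$$U(y,j)=y+\tfrac14\ln y+y^{-1/4}-\frac{j-y}{\sqrt y}-C.$$
We prove $\mathcal P(y,j,\max\{y,U(y,j)\})$ by induction on $y+j$. All implied constants below are independent of $C\ge2$.

Put $u=U(y,j)$ and $d=j-y$. By the basic bound we may assume $u>y$. Then $\frac14\ln y>C-2$, so choosing $C$ large makes $y$ as large as we need. Also
$$-1\le d\le\sqrt y\,\ln y,\qquad0<u-y=O(\log y).$$
Take $u_3=U(y-1,j-1)$ and $u_2=U(y-1,j)=u_3-(y-1)^{-1/2}$. If $d\ge0$, also take $u_1=U(y,j-1)=u+y^{-1/2}$. Taylor expansion gives
$$\lambda=\frac1{4y}-\frac1{4y^{5/4}}+\frac{d}{2y^{3/2}}+O\Big(\frac{\log y}{y^2}\Big)=O\Big(\frac{\log y}{y}\Big).$$
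In particular $u_1,u_2,u_3$ are positive, and the induction hypothesis supplies the statements that the moves require. Moreover,
$$\sigma=d-(u-y)+\tfrac12+O\Big(\frac{\log y}{y}\Big)=d+O(\log y).$$

Suppose neither Add nor Skip applies. Failure of Add gives $x\le y^{-1/2}+O((\log y)/y)$. We distinguish two cases.

- If $d\ge0$, failure of Skip gives $x>y^{-1/2}(j-1)/u_1$. Hence $x=y^{-1/2}+O((\log y)/y)$.
- If $d=-1$, then $\sigma<0$, so the upper bound on $x$ alone bounds $x\sigma$ from below.

With $\omega=(\ln y)^2/\sqrt y$, both cases give $x\sigma\ge d/\sqrt y-O(\omega)$. The middle term of $E$ is $\frac14+O(\omega)$, and
$$\lambda(j-1)=\frac14-\frac1{4y^{1/4}}+\frac{d}{2\sqrt y}+O(\omega).$$
Therefore
$$E\ge\frac1{4y^{1/4}}+\frac{d}{2\sqrt y}-O(\omega).$$
Since $d\ge-1$, this is positive for large $y$. So Exchange applies, which completes the induction.

The proposition is the case $y=j=k$, $S=\emptyset$, $W=O$. $\square$

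### Proof of Theorem 5.3

Let $m^*\le\mathrm{OPT}$ be the largest singleton value. The copy with $\Lambda\in[m^*,2m^*)$ is never deleted. Every element preceding its start has singleton value below $\delta=\Lambda/k^3$, so the optimum of the part it reads is at least $\mathrm{OPT}-k\delta$.

Put $L=\max\{0,\frac14\ln k-C\}$. Since $4k\delta\le8\,\mathrm{OPT}/k^2$, Proposition 5.2 gives the ratio
$$\frac{k+L}{2k+L}-\frac8{k^2}\ge\frac12+\frac{\ln k}{16k}-O\Big(\frac1k\Big).$$

There are $O(\log k)$ copies at any time. In each, the labels lie in $\{0,\dots,k^3\}$, so a tree has at most $(k^3+2)^{4k}$ vertices. Each non-root vertex creates one candidate, larger by one element than the owner of the tree. Candidates have size at most $k$, so the total number of vertices is $2^{O(k^2\log k)}$. This bounds both memory and update time. $\square$

### A bad example for every algorithm: Proof of Theorem 6.1

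*Weights.* Define $0=x_0<x_1<\cdots$ by $x_j(x_j-x_{j-1})=1$, and put $w_j=x_j-x_{j-1}=1/x_j$. Then $x_1=1$ and $x_j^2-x_{j-1}^2=2-x_j^{-2}$. This gives first $x_j^2\ge j$, and then $x_j^2\ge2j-H_j$. Consequently
$$\frac1{x_j^2}-\frac1{2j}=\frac{2j-x_j^2}{2jx_j^2}\le\frac{H_j}{2j^2}.$$
Write $x=x_{k-1}$. Since $\sum_jH_j/j^2=2\zeta(3)<3$,
$$x^2\ge2(k-1)-\tfrac12H_{k-1}-\tfrac32\ge2k-\tfrac12\ln k-4.\tag{5}$$

*The instance.* Let $N=\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$. The stream consists of blocks $k-1,k-2,\dots,1$ of $N$ elements each, then one element $o_0$, then worthless padding. In each block $j$, an independent uniformly random position holds a *hidden* element $o_j$. The other elements of block $j$ are *ordinary* and have weight $w_j$.

Put $h=2k/x$ and $\ell=h+x$. Split $[0,\ell]$ into $I_0=[0,h]$ and $I_j=[h+x_{j-1},h+x_j]$ for $1\le j<k$. Let $B_j(S)$ be the total weight of the ordinary elements of $S$ in blocks of index at least $j$. With $t_+=\max\{t,0\}$, define
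$$f(S)=\ell^2-\sum_{j=0}^{k-1}\int_{I_j}2\big(t-B_j(S)-\ell\cdot\mathbf 1[o_j\in S]\big)_+\,dt.$$
Each integral is a convex nonincreasing function of a nonnegative additive function of $S$. So $f$ is monotone and submodular. Also $f(\emptyset)=0$, and $\mathrm{OPT}=f(\{o_0,\dots,o_{k-1}\})=\ell^2$.

*Solutions without hidden elements.* Let $|S|\le k$, and suppose $S$ avoids $o_1,\dots,o_{k-1}$. Omit the term $j=0$ and drop the positive parts to get
$$f(S)\le h^2+2\sum_{j\ge1}w_jB_j(S).$$
An ordinary element of block $i$ contributes $w_i(w_1+\dots+w_i)=w_ix_i=1$ to the sum. Hence
$$\frac{f(S)}{\mathrm{OPT}}\le\frac{h^2+2k}{(h+x)^2}=\frac{2k}{2k+x^2}.\tag{6}$$

*Hidden elements look ordinary during their block.* Consider a query containing ordinary elements of total weight $B$ from blocks above $j$, and $q\ge1$ elements of block $j$. The integrals with index above $j$ do not depend on these $q$ elements. The remaining integrals sum to
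$$(h+x_j-B-qw_j)_+^2$$
if all $q$ elements are ordinary, and to
$$(h+x_{j-1}-B-(q-1)w_j)_+^2$$
if one of them is $o_j$. These are equal, since $x_j=x_{j-1}+w_j$.

*Hidden elements are lost.* Fix the algorithm's random bits. Consider the reference run on the blocks in which every query is answered as though all elements were ordinary. This run does not depend on the hidden positions. With probability at least $1-(k-1)M/N\ge1-2k^2M/n$, there is no block $j$ at whose end it holds the position of $o_j$.

On this event, induction over the blocks shows that the actual run agrees with the reference run. Indeed, it enters each block holding no hidden element, so by the previous paragraph it receives the same answers throughout that block. Its output therefore satisfies (6).

Off this event the ratio is at most $1$. Average over the random bits and the hidden positions, and apply (5). Some fixed choice of hidden positions then gives the stated bound. $\square$
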